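# A Short Proof of the Response Equation for the Univariate Marginal Distribution Algorithm

Claude

*Autonomous unpublished manuscript*

The paper gives a short proof of the exact equation for the response to selection due to Mühlenbein and Mahnig. The equation concerns the Univariate Marginal Distribution Algorithm (UMDA) with an infinite population and proportionate selection. It holds for finitely many loci and alleles and for every fitness function with nonzero average. We write the new average fitness as an average over the old population. Multiplying out one product then gives all terms of the equation, and no derivative of the average fitness has to be evaluated. The same expansion bounds the error in Fisher's theorem. For positive fitness and positive probabilities the proof carries over to factorizations into conditional distributions.

Keywords: response to selection, Fisher's theorem, additive genetic variance, likelihood ratio, factorized distribution

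## 1. Introduction

Proportionate selection weights each genotype by its fitness. If an infinite population has distribution $p$ and average fitness $W=\sum_{\mathbf x}p(\mathbf x)f(\mathbf x)$, the selected population has distribution

$$p^s(\mathbf x)=p(\mathbf x)\frac{f(\mathbf x)}{W}. \tag{1}$$

UMDA keeps only the univariate marginals of $p^s$ and takes their product as the next generation. The resulting change of the average fitness is the *response to selection* $R$. Fisher's (1958) fundamental theorem suggests the value $V_1/W$, where $V_1$ is the additive genetic variance. This leads to the question: *What has to be added to $V_1/W$ when the genes interact?*

Mühlenbein (1998) answered the question for binary genes. Mühlenbein and Mahnig (1999, Theorem 1) extended the answer to multiple alleles. Their proof, the simplest earlier one known to us, has three stages. The average fitness is first expanded by Taylor's formula in the free allele frequencies. Its first derivatives are then computed by eliminating one reference allele at each locus and regrouping. A further calculation puts the reference alleles back, so that the linear term can be recognized as $V_1/W$.

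We work instead with the ratio of the new distribution to the old one. This ratio has one factor for each locus. When it is multiplied out, the linear term is a sum of squares at once, and both calculations with the reference alleles disappear.

The tools are standard. Expressing a change under selection by an average over the parents goes back to Price (1970). Derivatives of an expectation are written through likelihood ratios by Williams (1992), among others. Products of independent centered variables are the basis of Hoeffding's (1948) decomposition. For diallelic loci, Barton and Turelli (2004) expand the change of a trait mean over sets of loci. Our contribution is the use of these tools to shorten the proof of the full equation, in its original form with derivatives.

The paper is organized as follows. Section 2 contains the definitions. Section 3 proves the response equation and draws two corollaries. Section 4 recalls why the response is nonnegative for nonnegative fitness. Section 5 applies the proof to conditional distributions.

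## 2. UMDA with Multiple Alleles

Let $I=\{1,\ldots,l\}$ be the set of loci. Locus $i$ has a finite set of alleles $\bar\Lambda_i$ containing a reference allele $0$. We put $\Lambda_i=\bar\Lambda_i\setminus\{0\}$ and $\Lambda_J=\prod_{j\in J}\Lambda_j$ for $J\subseteq I$. The fitness $f$ is any real function on $\prod_i\bar\Lambda_i$.

We consider a single generation, with distribution $p(\mathbf x)=\prod_i p_i(x_i)$. Frequencies equal to zero are allowed. The symbol $E$ always denotes the average with respect to this distribution.

**Definition 1.** *For real numbers $q_i(v)$ with $\sum_{v\in\bar\Lambda_i}q_i(v)=1$ for all $i$, let*

$$W(\mathbf q)=\sum_{\mathbf x}f(\mathbf x)\prod_{i\in I}q_i(x_i). \tag{2}$$

*We regard $W(\mathbf q)$ as a polynomial in the free variables $q_i(v)$, $v\in\Lambda_i$, with $q_i(0)$ determined by the constraint. We write $W=W(\mathbf p)=E[f]$ and, for $v_J\in\Lambda_J$,*

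$$\partial_{v_J}W=\Big(\prod_{j\in J}\frac{\partial}{\partial q_j(v_j)}\Big)W(\mathbf q)\Big|_{\mathbf q=\mathbf p}.$$

The *average excess* of allele $v$ at locus $i$ is

$$F_i(v)=\sum_{\mathbf x\,|\,x_i=v}f(\mathbf x)\prod_{j\ne i}p_j(x_j)-W. \tag{3}$$

Thus $W+F_i(v)$ is the average fitness given $x_i=v$. Inside an average, $F_i$ stands for $F_i(x_i)$. The *additive genetic variance* is

$$V_1=\sum_{i\in I}\sum_{v\in\bar\Lambda_i}p_i(v)F_i(v)^2=\sum_{i\in I}E[F_i^2].$$

**Definition 2.** *UMDA with proportionate selection replaces each $p_i$ by the marginal of Equation 1,*

$$p_i'(v)=p_i(v)\Big(1+\frac{F_i(v)}{W}\Big). \tag{4}$$

*The response to selection is $R=W(\mathbf p')-W$.*

In the algorithm one has $f\ge0$ and $W>0$. The next section needs only $W\neq0$.

## 3. The Response Equation

**Theorem 1. (Mühlenbein, Mahnig)** *Let $W\ne0$. The response of UMDA with multiple alleles and proportionate selection is*

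$$R=\frac{V_1}{W}+\sum_{\substack{J\subseteq I\\ |J|\ge2}}\frac{1}{W^{|J|}}\sum_{v_J\in\Lambda_J}\Big(\prod_{j\in J}p_j(v_j)F_j(v_j)\Big)\,\partial_{v_J}W. \tag{5}$$

**Proof:** The average of $f$ given $x_i$ is $W+F_i$. Hence

$$E[F_i]=0,\qquad E[fF_i]=E[(W+F_i)F_i]=E[F_i^2]. \tag{6}$$

For real $s_1,\ldots,s_l$ put $q_i(v)=p_i(v)\big(1+s_iF_i(v)\big)$. Each $q_i$ sums to one by (6), so (2) gives

$$W(\mathbf q)=E\Big[f\prod_{i\in I}(1+s_iF_i)\Big]=\sum_{J\subseteq I}c_J\prod_{j\in J}s_j,\qquad c_J:=E\Big[f\prod_{j\in J}F_j\Big]. \tag{7}$$

Here $c_\emptyset=W$, and $\sum_i c_{\{i\}}=V_1$ by (6). Setting all $s_i=1/W$ makes $\mathbf q=\mathbf p'$. Therefore

$$R=\frac{V_1}{W}+\sum_{|J|\ge2}\frac{c_J}{W^{|J|}}. \tag{8}$$

Finally, differentiate (7) once in each $s_j$, $j\in J$, at $\mathbf s=0$. The right side gives $c_J$. On the left, $q_j(v)$ depends on $s_j$ alone, with constant slope $p_j(v)F_j(v)$. The chain rule therefore gives the inner sum of (5). □

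Equation 5 is Equation 24 of Mühlenbein and Mahnig (1999) with equal terms collected. Their term of order $k$ carries a factor $1/k!$ and, as their proof shows, runs over ordered $k$-tuples of loci. A set $J$ of size $k$ occurs there $k!$ times. Tuples with a repeated locus contribute nothing, because (2) is affine in the variables of each locus.

The last step of the proof serves only to translate (8) into the notation of derivatives. For applications, (8) itself is convenient. We use one observation: by independence and (6),

$$E[hF_j]=0\quad\text{whenever } h(\mathbf x) \text{ does not depend on } x_j. \tag{9}$$

The first consequence is Fisher's theorem for generalized linear functions, which is also Corollary 1 of Mühlenbein and Mahnig.

**Corollary 1:** *If $f(\mathbf x)=\sum_i f_i(x_i)$ and $W\neq0$, then $R=V_1/W$.*

**Proof:** A set $J$ with $|J|\ge2$ contains a locus other than $i$. Hence $E[f_i\prod_{j\in J}F_j]=0$ by (9), for every $i$, and so $c_J=0$. □

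For other functions the error is controlled by the nonadditive part of the variance. Nagylaki (1991) obtained error bounds in a different setting, with random mating, arbitrary linkage and characters without epistasis.

**Corollary 2:** *Let $W\neq0$, let $V=E[(f-W)^2]$ and $a=V_1/W^2$. Then*

$$\Big|R-\frac{V_1}{W}\Big|\le\sqrt{(V-V_1)\,(e^a-1-a)}.$$

**Proof:** Put

$$g=f-W-\sum_iF_i,\qquad H=\sum_{|J|\ge2}\ \prod_{j\in J}\frac{F_j}{W}.$$

The function $f-g$ is a sum of functions of one locus, so $E[(f-g)H]=0$ by (9). Equation 8 now reads $R-V_1/W=E[gH]$. By (9), the products $\prod_{j\in J}F_j$ for different sets $J$ are orthogonal. Together with (6) and independence this gives

$$E[g^2]=V-2V_1+V_1=V-V_1,\qquad E[H^2]=\sum_{|J|\ge2}\ \prod_{j\in J}\frac{E[F_j^2]}{W^2}\le\sum_{k\ge2}\frac{a^k}{k!}.$$

The Cauchy–Schwarz inequality completes the proof. □

**Example:** Let $f=x_1x_2$ with two uniformly distributed bits. Then $W=1/4$, $F_i=\pm1/4$, $V_1=1/8$ and $c_{\{1,2\}}=1/64$. Equation 8 gives $R=1/2+1/4$. Indeed, only the genotype $(1,1)$ survives, and the average fitness rises from $1/4$ to $1$.

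## 4. The Sign of the Response

Mühlenbein and Mahnig (1999, Theorem 3) deduce from the inequality of Baum and Eagon (1967) that the average fitness does not decrease. This also follows from the product in (7), if we take its logarithm instead of expanding it. The argument is the known one for expectation-maximization; see Dayan and Hinton (1997), Akimoto and Ollivier (2013) and Brookes et al. (2020). We include it for completeness.

**Theorem 2.** *Let $f\ge0$ and $W>0$. For UMDA with proportionate selection, $R>0$ unless $\mathbf p'=\mathbf p$.*

**Proof:** If $p^s(\mathbf x)>0$, all $p_i(x_i)$ and $p_i'(x_i)$ are positive. We use (7) with $s_i=1/W$, then Jensen's inequality, and the fact that $p^s$ has marginals $p_i'$:

$$\ln\frac{W(\mathbf p')}{W}=\ln\sum_{p^s(\mathbf x)>0}p^s(\mathbf x)\prod_i\frac{p_i'(x_i)}{p_i(x_i)}\ \ge\ \sum_i\ \sum_{p_i'(v)>0}p_i'(v)\ln\frac{p_i'(v)}{p_i(v)}.$$

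We have $\ln z\ge1-1/z$, with equality only for $z=1$. So each inner sum is at least $1-\sum_{p_i'(v)>0}p_i(v)\ge0$. It is zero only if $p_i=p_i'$ on the support of $p_i'$, and hence everywhere. □

## 5. Factorizations into Conditional Distributions

The proof of Theorem 1 needs a factorization of the distribution, but the loci need not be independent. Let

$$p(\mathbf x)=\prod_{i\in I}p_i(x_i\,|\,\rho_i), \tag{10}$$

where $\rho_i$ is a given function of $x_1,\ldots,x_{i-1}$, and $p_i(\cdot\,|\,r)$ is a distribution for each value $r$ of $\rho_i$. In this section we assume $f(\mathbf x)>0$ and $p(\mathbf x)>0$ for all $\mathbf x$, and $E$ refers to (10). Summing out $x_l,\ldots,x_{i+1}$ shows that $p_i(v|r)$ is the probability of $x_i=v$ given $\rho_i=r$. Put

$$W_i(r)=E[f\,|\,\rho_i=r],\qquad F_i(v|r)=E[f\,|\,x_i=v,\ \rho_i=r]-W_i(r).$$

With an infinite population and proportionate selection, the *Factorized Distribution Algorithm* (FDA) replaces each factor by the corresponding conditional distribution of $p^s$. By Equation 1 this is

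$$p_i'(v|r)=p_i(v|r)\Big(1+\frac{F_i(v|r)}{W_i(r)}\Big).$$

As before, $W(\mathbf q)=\sum_{\mathbf x}f(\mathbf x)\prod_iq_i(x_i|\rho_i)$ is a polynomial in the free variables $q_i(v|r)$, $v\in\Lambda_i$. We write $\partial_{v_J|r_J}W$ for its mixed derivative at $\mathbf p$ with respect to the variables $q_j(v_j|r_j)$, $j\in J$.

**Theorem 3.** *Let $f$ and the distribution (10) be positive. The response of FDA with an infinite population and proportionate selection is*

$$R=\sum_{i\in I}E\Big[\frac{F_i^2}{W_i}\Big]+\sum_{|J|\ge2}\ \sum_{v_J\in\Lambda_J}\ \sum_{r_J}\Big(\prod_{j\in J}p_j(v_j|r_j)\frac{F_j(v_j|r_j)}{W_j(r_j)}\Big)\,\partial_{v_J|r_J}W, \tag{11}$$

*where each $r_j$ runs over all values of $\rho_j$.*

**Proof:** The average of $F_i$ given $\rho_i$ is zero. Hence $q_i=p_i(1+s_iF_i/W_i)$ sums to one over $v$ for each $r$, and

$$W(\mathbf q)=E\Big[f\prod_{i\in I}\Big(1+s_i\frac{F_i}{W_i}\Big)\Big].$$

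The constant term is $W$. Conditioning on $(x_i,\rho_i)$ shows that the coefficient of $s_i$ is $E[(W_i+F_i)F_i/W_i]=E[F_i^2/W_i]$. By the chain rule, the coefficient of $\prod_{j\in J}s_j$ is the sum over $v_J$ and $r_J$ in (11). Setting all $s_i=1$ makes $\mathbf q=\mathbf p'$. □

Mühlenbein and Mahnig (1999, Theorem 7) treat the factorization $p(y_1,y_2)\,p(y_3|y_2)$ of three bits. This is the case $x_1=(y_1,y_2)$, $x_2=y_3$, $\rho_2=y_2$, and the first sum in (11) is their $V_c/W$. Their statement asks that the pairs of parameters in the second order term be consistent in $y_2$. This must not be read as omitting the other pairs, because the frequency of $(0,0)$ depends on all three free frequencies. For $f=1+y_2+y_3$ and uniform $p$, the pairs that disagree in $y_2$ contribute $-1/48$.

## 6. Conclusion

For an infinite population, one step of UMDA with proportionate selection multiplies the distribution by $\prod_i(1+F_i/W)$. The exact response equation is this product, multiplied out and averaged against the fitness. Its constant term is the old average fitness, its linear terms give Fisher's $V_1/W$, and the remaining terms are the corrections for interaction. For positive fitness and positive probabilities, the same argument gives the response for every factorization of the form (10). Finite populations and truncation selection are not treated here.
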